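\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[prop]{Remark}
\newtheorem{example}[prop]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\vect}{\mathrm{vec}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\supp}{\operatorname{supp}}

\title{An elementary proof of the differentiability of $I$-projections on Fr\'echet classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\cite{KojMar24} built the asymptotic theory of copula-like inference for discrete bivariate distributions on the fact that the $I$-projection of a probability mass function (p.m.f.) on a Fr\'echet class depends differentiably on that p.m.f. We give a short, self-contained proof of their result, for arbitrary supports and with the same Jacobian matrix. The difference between two $I$-projections is shown to solve, exactly, a positive definite linear system whose weights are logarithmic means. Uniqueness, continuity and differentiability are all read off this system. The implicit function theorem, convex analysis and earlier results on $I$-projections are not needed. The copula-like decomposition of a bivariate p.m.f.\ and the limiting distribution of the empirical copula p.m.f.\ follow as corollaries.

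\medskip
\noindent\emph{MSC 2010:} Primary 62H17; secondary 62G20.

\noindent\emph{Keywords:} copula p.m.f.; differentiability; Fr\'echet class; $I$-projection; logarithmic mean; matrix scaling.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $p$ be the probability mass function (p.m.f.) of a random vector $(X,Y)$ with values in $I_{r,s} = I_r \times I_s$, where $I_k = \{1,\dots,k\}$. \cite{Gee20} proposed to describe the dependence between $X$ and $Y$ by the \emph{copula p.m.f.}\ of $p$, that is, by the p.m.f.\ with uniform margins closest to $p$ in Kullback--Leibler divergence. This is an $I$-projection \citep{Csi75} on a Fr\'echet class. It is estimated by projecting an estimate of $p$, and so inference requires knowing how an $I$-projection reacts to a change in its input.

The central result of \citet[Proposition~2.5]{KojMar24} answers this question: among p.m.f.s with a given support, the $I$-projection on a Fr\'echet class is differentiable, with an explicit Jacobian matrix. Its proof applies the implicit function theorem to the first-order optimality condition. It draws on \cite{Csi75} for the existence, uniqueness and support of the projection, on Pinsker's inequality and characterizations of strong convexity to invert a Hessian matrix, and on a continuity theorem of \cite{GieRef17} to identify the implicit function with the projection. \cite{GeeKojMar24} extended the result to $\phi$-projections, again by way of a separate continuity result and strong convexity, and \cite{GeeKojMar25} applied this extension to multivariate discrete copulas. For positive matrices, related results were obtained from the implicit function theorem in entropic optimal transport; see \cite{LuiEtAl18} and \cite{KlaTamMun20} for the dependence on the margins, and \citet[Lemma~2]{EisEtAl22} for the dependence on the input matrix as well. Early work on the subject includes \cite{Sin72} on continuity and \cite{Cau72} on the sensitivity of raked contingency tables.

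The contribution of this note is a simpler proof of Proposition~2.5 of \cite{KojMar24} in its full generality. The first-order condition for $y$ to be the $I$-projection of $x$ is linear in $\log y$, whereas the marginal constraints are linear in $y$. When two projections $y$ and $y'$ are compared, the two scales are linked entrywise by $\log y' - \log y = (y'-y)/m$, where $m$ lies between $y$ and~$y'$. Hence $y'-y$ solves a linear system with weights $1/m$. Because $m \leq 1$, the system gives uniqueness and continuity. Because continuity forces $m \to y$, it then gives the derivative.

The plan of the note is the following. Section~\ref{sec:proj} states the exact formula for $y'-y$ and the differentiability result, and compares the argument with earlier ones. Section~\ref{sec:copula} draws the consequences for copula p.m.f.s, and Section~\ref{sec:conclusion} concludes. The whole proof of the differentiability result is in Appendix~\ref{app:main}, and its consequences are proven in Appendix~\ref{app:copula}.

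\section{$I$-projections on Fr\'echet classes and their increments}
\label{sec:proj}

We first fix the notation, then express the difference between two $I$-projections, and finally let this difference tend to zero.

\subsection{Notation}

P.m.f.s on $I_{r,s}$ are regarded as $r \times s$ matrices. The margins of a p.m.f.\ $x$ are denoted by $x^{[1]}$ and $x^{[2]}$, and $\supp(x) = \{(i,j) : x_{ij} > 0\}$. Given strictly positive p.m.f.s $a$ on $I_r$ and $b$ on $I_s$, the \emph{Fr\'echet class} $\Gamma_{a,b}$ consists of the p.m.f.s $y$ with $y^{[1]} = a$ and $y^{[2]} = b$. With $0 \log 0 = 0$, put
\[
D(y \| x) = \sum_{(i,j) \in \supp(x)} y_{ij} \log \frac{y_{ij}}{x_{ij}} \qquad \text{if } \supp(y) \subset \supp(x),
\]
and $D(y \| x) = \infty$ otherwise. An \emph{$I$-projection} of $x$ on $\Gamma_{a,b}$ is a minimizer of $D(\cdot \| x)$ over $\Gamma_{a,b}$ at which this function is finite. When there is exactly one, it is denoted by $\Ic_{a,b}(x)$.

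For $T \subset I_{r,s}$, let $\Gamma_T$ be the set of p.m.f.s with support $T$ and let $\Gamma_{a,b,T} = \Gamma_{a,b} \cap \Gamma_T$. A matrix that vanishes outside $T$ is identified with the column vector in $\R^{|T|}$ of its entries indexed by $T$, taken in column-major order. Functions such as $\log$ act entrywise on these vectors.

Let $V \subset \R^{|T|}$ be the space of such matrices whose row and column sums are all zero, and let $K$ be any matrix whose columns form a basis of $V$. Neither depends on $a$ or $b$. For $m \in (0,\infty)^{|T|}$, define
\[
L_m = K^\top \diag(m)^{-1} K.
\]
This matrix is positive definite because the columns of $K$ are linearly independent. (If $V = \{0\}$, then $K$ has no columns and $K L_m^{-1} K^\top$ is read as zero.)

Finally, the \emph{logarithmic mean} of $\alpha, \beta > 0$ is $\mu(\alpha,\beta) = (\beta - \alpha)/(\log \beta - \log \alpha)$, with $\mu(\alpha,\alpha) = \alpha$. From this definition and the mean value theorem,
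\begin{equation}
\label{eq:mean}
\log \beta - \log \alpha = \frac{\beta - \alpha}{\mu(\alpha,\beta)} \qquad \text{and} \qquad \min(\alpha,\beta) \leq \mu(\alpha,\beta) \leq \max(\alpha,\beta).
\end{equation}

\subsection{An exact formula for the increments}

The next proposition is proven in Appendix~\ref{app:main}. Its first part is classical \citep{Csi75} and is reproven there so that nothing has to be imported. The key statement is~\eqref{eq:increment}.

\begin{prop}[Increments of $I$-projections]
\label{prop:increment}
Assume that $\Gamma_{a,b,T} \neq \emptyset$. Then every $x \in \Gamma_T$ has a unique $I$-projection $y$ on $\Gamma_{a,b}$. It has support $T$ and satisfies
\begin{equation}
\label{eq:first:order}
K^\top \log y = K^\top \log x.
\end{equation}
Furthermore, if $x' \in \Gamma_T$, $y' = \Ic_{a,b}(x')$ and $m = \mu(y,y')$, then
\begin{align}
\label{eq:increment}
y' - y &= K L_m^{-1} K^\top (\log x' - \log x), \\
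\label{eq:lipschitz}
\|y' - y\|_2 &\leq \|\log x' - \log x\|_2.
\end{align}
\end{prop}

\begin{example}
When $T = I_{2,2}$, one can take $K = (1,-1,-1,1)^\top$. Then~\eqref{eq:first:order} says that $y$ has the same odds ratio $\omega = x_{11}x_{22}/(x_{12}x_{21})$ as $x$. If $\omega'$ is the odds ratio of $x'$, \eqref{eq:increment} becomes
\[
y'_{11} - y_{11} = \frac{\log \omega' - \log \omega}{1/m_{11} + 1/m_{12} + 1/m_{21} + 1/m_{22}}.
\]
The denominator exceeds 1, so $y' \to y$ as $\omega' \to \omega$. It follows that $m \to y$, and the derivative of $y_{11}$ with respect to $\log \omega$ is $(\sum_{i,j} 1/y_{ij})^{-1}$. The general case is handled in the same way. \qed
\end{example}

\subsection{Differentiability results}

Letting $x'$ tend to $x$ in~\eqref{eq:increment} gives the derivative.

\begin{cor}[Derivative of an $I$-projection]
\label{cor:derivative}
Assume that $\Gamma_{a,b,T} \neq \emptyset$, let $x \in \Gamma_T$ and let $y = \Ic_{a,b}(x)$. Then, as $x' \to x$ in $\Gamma_T$,
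\begin{equation}
\label{eq:derivative}
\Ic_{a,b}(x') - \Ic_{a,b}(x) = K L_y^{-1} K^\top \diag(x)^{-1} (x' - x) + o(\|x' - x\|_2).
\end{equation}
\end{cor}

The result of \cite{KojMar24} is this expansion written in coordinates. For a nonempty $S \subset T$, let $\vect_S(y) = (y_{ij})_{(i,j) \in S} \in \R^{|S|}$. For a function of two vector arguments, $\partial_1$ and $\partial_2$ denote the Jacobian matrices with respect to the first and the second argument, the gradient of a real function being written as a column.

\begin{prop}[{\citealp[Proposition~2.5]{KojMar24}}]
\label{prop:main}
Let $T \subset I_{r,s}$ satisfy $|T| > 1$ and $\Gamma_{a,b,T} \neq \emptyset$. Suppose that $A \subsetneq T$ is nonempty and that:
\begin{enumerate}
\item an element of $\Gamma_{a,b,T}$ is determined by its entries indexed by $A$,
\item the set $\Lambda_{a,b,A,T} = \vect_A(\Gamma_{a,b,T})$ is open in $\R^{|A|}$.
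\end{enumerate}
Take any $B \subset T$ with $|B| = |T| - 1$ and put $\Lambda_{B,T} = \vect_B(\Gamma_T)$. Denote by $c : \Lambda_{a,b,A,T} \to \Gamma_{a,b,T}$ and $d : \Lambda_{B,T} \to \Gamma_T$ the inverses of the corresponding restrictions of $\vect_A$ and $\vect_B$, and set $H(z \| w) = D(c(z) \| d(w))$. Then, for every $x \in \Gamma_T$, the map $\vect_A \circ \Ic_{a,b} \circ d : \Lambda_{B,T} \to \Lambda_{a,b,A,T}$ is differentiable at $w = \vect_B(x)$, and its Jacobian matrix there is
\begin{equation}
\label{eq:jacobian}
- [\partial_1 \partial_1 H(z \| w)]^{-1} \, \partial_2 \partial_1 H(z \| w), \qquad \text{where } z = \vect_A(\Ic_{a,b}(x)).
\end{equation}
\end{prop}

Both statements are proven in Appendix~\ref{app:main}. The two assumptions on $A$ serve only to select a particular basis $K$.

\begin{remark}[Comparison with earlier proofs]
The proof in \cite{KojMar24} can be shortened without changing its nature. One can recognize the Hessian matrix as $L_y$, a form that appears in \citet[Corollary~29]{GeeKojMar24}, and use strict convexity in place of continuity to identify the implicit function. Even then, once~\eqref{eq:first:order} is known, one has to produce a local solution of a nonlinear system by the implicit (or inverse) function theorem and show that it is the $I$-projection. Here, these steps and the proof of uniqueness are replaced by the two displays~\eqref{eq:system} and~\eqref{eq:energy}. The analysis used in the entire proof amounts to one-variable calculus, the existence of a minimum on a compact set and the continuity of matrix inversion. \qed
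\end{remark}

\begin{remark}[Origin of the ingredients]
Writing the increment of a map as a continuously varying matrix times the increment of its argument is Carath\'eodory's approach to derivatives \citep[see][]{Kuh91}. Obtaining that matrix from the mean value theorem is also a step in classical proofs of the implicit function theorem \citep[see, e.g.,][]{KraPar02}. The rest of those proofs is unnecessary here because the solution exists as a minimizer and $L_m$ is positive definite uniformly over all pairs of inputs. The use of the logarithmic mean as an exact chain rule for $\log$ is familiar from other areas \citep[see, e.g.,][]{Maa11}. Finally, for positive matrices, \citet[Proposition~2]{AltEtAl19} proved a sharper version of~\eqref{eq:lipschitz}, with the $\ell_1$ norm on the left and the $\ell_\infty$ norm on the right. We are not aware of an earlier use of~\eqref{eq:increment} for $I$-projections. \qed
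\end{remark}

\section{Decomposition of bivariate p.m.f.s and estimation of copula p.m.f.s}
\label{sec:copula}

Write $\Uc$ for $\Ic_{a,b}$ when $a$ and $b$ are uniform. Throughout this section, $p$ is a p.m.f.\ with strictly positive margins and $T = \supp(p)$. The two corollaries below are proven in Appendix~\ref{app:copula}. The first is Proposition~3.1 of \cite{KojMar24}.

\begin{cor}[Copula-like decomposition]
\label{cor:sklar}
The following are equivalent:
\begin{enumerate}
\item Some p.m.f.\ $v$ with uniform margins has support $T$.
\item $\Uc(p)$ exists and is the one and only p.m.f.\ $u$ with uniform margins for which $p = \Ic_{p^{[1]},p^{[2]}}(u)$.
\end{enumerate}
\end{cor}

Assume now that these assertions hold, as they do when $T = I_{r,s}$, and let $u = \Uc(p)$. Let $\hat p^{[n]}$ be the matrix of relative frequencies of $n$ possibly dependent observations, each with p.m.f.\ $p$. For a fixed $q \in \Gamma_T$, the \emph{empirical copula p.m.f.}\ is
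\[
u^{[n]} = \Uc(p^{[n]}), \qquad \text{where } p^{[n]} = \frac{n \hat p^{[n]} + q}{n+1}.
\]
It is well defined since $p^{[n]} \in \Gamma_T$ almost surely.

\begin{cor}[Asymptotics of $u^{[n]}$]
\label{cor:asym}
If $\hat p^{[n]} \to p$ in probability, then $u^{[n]} \to u$ in probability. If $\sqrt{n}(\hat p^{[n]} - p)$ converges weakly, then
\[
\sqrt{n}(u^{[n]} - u) = J \sqrt{n}(\hat p^{[n]} - p) + o_P(1), \qquad \text{where } J = K L_u^{-1} K^\top \diag(p)^{-1}.
\]
For independent observations, $\sqrt{n}(u^{[n]} - u)$ is thus asymptotically normal with mean zero and covariance matrix $K L_u^{-1} L_p L_u^{-1} K^\top$.
\end{cor}

For $T = I_{r,s}$, this recovers Propositions~4.2 and~4.3 of \cite{KojMar24}. General supports under random sampling are treated in \citet[Theorem~4.1]{GeeKojMar25}. Covariance matrices of this sandwich form also appear in the literature on raking \citep[see, e.g.,][]{LitWu91}.

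\section{Concluding remarks}
\label{sec:conclusion}

The formula for the derivative of an $I$-projection on a Fr\'echet class holds exactly for finite increments once the p.m.f.s in it are replaced by logarithmic means, and proving it in that form first is what shortens the argument. We close with three remarks.
\begin{itemize}
\item The matrix in~\eqref{eq:derivative} is an infinitely differentiable function of $(x,y)$. If the map in Proposition~\ref{prop:main} is of class $C^k$, then so is its Jacobian matrix. By induction from $k = 0$, the map is of class $C^\infty$.
\item The proofs of Proposition~\ref{prop:increment} and Corollary~\ref{cor:derivative} use nothing about $V$ except that it is a linear space of vectors whose entries sum to zero. They therefore cover multivariate Fr\'echet classes and, more generally, any family of p.m.f.s on a finite set that is defined by linear equalities and has an element with support $T$.
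\item As in Proposition~2.5 of \cite{KojMar24}, the support and the target margins are held fixed. Nothing is claimed about perturbations that change either of them.
\end{itemize}

\appendix

\section{Proofs of the results of Section~\ref{sec:proj}}
\label{app:main}

The entries of any $e \in V$ sum to zero. Hence, for $x \in \Gamma_T$ and a p.m.f.\ $y$ vanishing outside $T$,
\begin{equation}
\label{eq:slope}
\frac{\mathrm{d}}{\mathrm{d}t} D(y + te \| x) = e^\top \{\log(y + te) - \log x\}
\end{equation}
at every $t$ for which $y + te$ is strictly positive on $T$.

\begin{proof}[\bf Proof of Proposition~\ref{prop:increment}]
Fix $v \in \Gamma_{a,b,T}$. The function $D(\cdot \| x)$ is continuous on the nonempty compact set $\{y \in \Gamma_{a,b} : \supp(y) \subset T\}$ and infinite on the rest of $\Gamma_{a,b}$, so $x$ has an $I$-projection. Let $y$ be any one of them.

Take $e = v - y$ in~\eqref{eq:slope} and let $t \downarrow 0$. On the right-hand side, the terms with $y_{ij} > 0$ stay bounded, while a term with $y_{ij} = 0$ equals $v_{ij} \log(t v_{ij}/x_{ij})$ and tends to $-\infty$. If there were a term of the second kind, $D(y + te \| x)$ would be smaller than $D(y \| x)$ for small $t > 0$, which is impossible. Thus $\supp(y) = T$. For every $e \in V$, we then have $y + te \in \Gamma_{a,b,T}$ for small $|t|$, so~\eqref{eq:slope} vanishes at $t = 0$. This is~\eqref{eq:first:order}.

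Now let $y'$ be any $I$-projection of $x' \in \Gamma_T$, and put $m = \mu(y,y')$ and $h = \log x' - \log x$. As $y$ and $y'$ have the same margins, $y' - y = K\xi$ for some vector $\xi$. By~\eqref{eq:mean}, and by~\eqref{eq:first:order} for both $x$ and $x'$,
\begin{equation}
\label{eq:system}
L_m \xi = K^\top \diag(m)^{-1}(y' - y) = K^\top(\log y' - \log y) = K^\top h.
\end{equation}
Solving for $\xi$ gives~\eqref{eq:increment}. Since the entries of $m$ are at most 1, \eqref{eq:system} also gives
\begin{equation}
\label{eq:energy}
\|K\xi\|_2^2 \leq \xi^\top L_m \xi = (K\xi)^\top h \leq \|K\xi\|_2 \, \|h\|_2,
\end{equation}
whence~\eqref{eq:lipschitz}. Taking $x' = x$ yields $y' = y$, so the $I$-projection is unique.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:derivative}]
Let $y' = \Ic_{a,b}(x')$. By~\eqref{eq:increment} and~\eqref{eq:mean},
\[
y' - y = K L_{\mu(y,y')}^{-1} K^\top \diag(\mu(x,x'))^{-1} (x' - x).
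\]
As $x' \to x$, we have $y' \to y$ by~\eqref{eq:lipschitz}, and thus $\mu(x,x') \to x$ and $\mu(y,y') \to y$ by~\eqref{eq:mean}. The matrix multiplying $x' - x$ therefore tends to $K L_y^{-1} K^\top \diag(x)^{-1}$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:main}]
It remains only to pass to coordinates. Fix $v \in \Gamma_{a,b,T}$ and note that $\Gamma_{a,b,T} - v$ is a neighborhood of $0$ in $V$. The linear map $\vect_A : V \to \R^{|A|}$ is thus injective by the first assumption on $A$ and surjective by the second. Take for $K$ the matrix of its inverse, so that $\vect_A(K\xi) = \xi$ and $c(z') - c(z) = K(z' - z)$. Similarly, $\Lambda_{B,T}$ is the open set of strictly positive vectors in $\R^{|B|}$ with sum less than 1, and $d$ inserts one minus that sum as the missing entry. Hence $d(w') - d(w) = E(w' - w)$ for a constant matrix $E$.

Let $x = d(w)$ and $y = \Ic_{a,b}(x) = c(z)$. Applying $\vect_A$ to~\eqref{eq:derivative} with $x' = d(w')$ shows that $\vect_A \circ \Ic_{a,b} \circ d$ is differentiable at $w$ with Jacobian matrix
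\begin{equation}
\label{eq:explicit}
L_y^{-1} K^\top \diag(x)^{-1} E.
\end{equation}
On the other hand, \eqref{eq:slope} applied to the columns of $K$ gives $\partial_1 H(z' \| w') = K^\top \{\log c(z') - \log d(w')\}$ on the whole domain of $H$. Therefore
\[
\partial_1 \partial_1 H(z \| w) = L_y \qquad \text{and} \qquad \partial_2 \partial_1 H(z \| w) = -K^\top \diag(x)^{-1} E,
\]
and~\eqref{eq:explicit} coincides with~\eqref{eq:jacobian}.
\end{proof}

\section{Proofs of the results of Section~\ref{sec:copula}}
\label{app:copula}

\begin{proof}[\bf Proof of Corollary~\ref{cor:sklar}]
If Assertion~2 holds, then $D(u \| p)$ and $D(p \| u)$ are both finite, so $u$ has support $T$ and Assertion~1 holds.

For the converse, recall that $D$ is nonnegative, so that an element of a Fr\'echet class is its own $I$-projection on that class. Together with~\eqref{eq:increment}, this shows that, for any $a$ and $b$, any $x \in \Gamma_T$ and any $y \in \Gamma_{a,b,T}$,
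\begin{equation}
\label{eq:converse}
K^\top \log y = K^\top \log x \quad \Longrightarrow \quad \Ic_{a,b}(x) = \Ic_{a,b}(y) = y.
\end{equation}
Under Assertion~1, Proposition~\ref{prop:increment} shows that $u = \Uc(p)$ exists, has support $T$ and satisfies $K^\top \log u = K^\top \log p$. By~\eqref{eq:converse}, $\Ic_{p^{[1]},p^{[2]}}(u) = p$.

Suppose that $u'$ also has uniform margins and satisfies $\Ic_{p^{[1]},p^{[2]}}(u') = p$. Its support $T'$ then contains $T$. For small $t > 0$, the p.m.f.\ $p + t(u' - v)$ has the margins of $p$ and support $T'$. Proposition~\ref{prop:increment} therefore applies to these margins with $T'$ in place of $T$, and shows that $p$ has support $T'$. Thus $T' = T$ and $K^\top \log p = K^\top \log u'$, and~\eqref{eq:converse} gives $u' = \Uc(p)$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:asym}]
We have $\|p^{[n]} - \hat p^{[n]}\|_2 \leq 2/(n+1)$, so consistency follows from~\eqref{eq:lipschitz}. If $\sqrt{n}(\hat p^{[n]} - p)$ converges weakly, then $p^{[n]} - p = O_P(n^{-1/2})$, and~\eqref{eq:derivative} with $x = p$ and $x' = p^{[n]}$ gives the stated expansion. For independent observations, the central limit theorem shows that $\sqrt{n}(\hat p^{[n]} - p)$ is asymptotically centered normal with covariance matrix $\diag(p) - pp^\top$. The columns of $K$ sum to zero, so $Jp = 0$, and the limiting covariance matrix of $\sqrt{n}(u^{[n]} - u)$ is $J \diag(p) J^\top = K L_u^{-1} L_p L_u^{-1} K^\top$.
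\end{proof}

\end{document}
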